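# Online Preference Alignment from Nearly Linearly Many Comparisons via Coin-Flip Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Reinforcement Learning from Human Feedback (RLHF) improves a language model from comparisons between its own responses. For $d$-dimensional linear rewards, Bai et al. (2025) state a regret bound of $\tilde O(d\sqrt T)$, and later work obtains $\tilde O(d^2/\beta)$, where $\beta$ is the KL coefficient. Both bounds are vacuous until about $d^2$ comparisons have been collected. We remove this quadratic barrier. The key step is a new estimator for the Bradley–Terry model whose error is Gaussian up to a negligible remainder, on every design whose leverages are at most inverse polylogarithmic. Combined with count-based exploration, it gives regret $\tilde O(\min\{d\sqrt T,\sqrt{dKT},d/\beta\}+d)$ for bounded rewards, where $K$ is any known bound on the KL divergence of the optimal policy from the reference. A lower bound matches this up to logarithms at every horizon, whenever $\beta\le 1/(4\log d)$ and $K\ge\log d$.

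## 1 Introduction

RLHF fits a reward to pairwise preferences and then optimizes it under a KL penalty. In online RLHF, the model being trained also generates the responses that are compared. It can therefore leave the region covered by a fixed dataset, but it must decide where to spend its labels.

Bai et al. (2025) propose Count-based Online Preference Optimization (COPO) for this purpose. Their main theorem states $\tilde O(d\sqrt T)$ regret for an optimistic policy under linear rewards. The dependence on $T$ has since been made polylogarithmic, but the resulting bounds are quadratic in $d$ or exponential in $1/\beta$. The table specializes them to linear rewards of bounded range and omits logarithms.

| Work | Regret |
|---|---|
| Xiong et al. (2024); Bai et al. (2025) | $d\sqrt T$ |
| Wu et al. (2026), optimism | $d^2/\beta$ |
| Wang et al. (2026), greedy sampling | $e^{O(1/\beta)}\,d$ |
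| **This paper** | $\min\{d\sqrt T,\ \sqrt{dKT},\ d/\beta\}+d$ |

The range $d\ll T\ll d^2$ is the relevant one for language models. For example, the COPO experiments use $d=4096$ and about $6\times10^4$ comparisons.

The obstacle in this range is the nonlinearity of preference feedback. With numerical rewards, least squares is unbiased, so its error in a fixed direction is about $\sqrt d$ times smaller than a confidence ellipsoid suggests. Logistic maximum likelihood is biased, and the corresponding guarantees for general designs require at least order $d^2$ samples (Li et al., 2017; Jun et al., 2021).

We propose *Gaussianized COPO (G-COPO)*. Its estimator takes gradient steps on the logistic loss, with each predicted probability replaced by a specially biased coin flip. Such a step preserves a Gaussian law centered at the unknown parameter *exactly*. Our contributions are (i) an estimator with essentially Gaussian error from nearly linearly many comparisons; (ii) a regret bound with no quadratic term in $d$, which improves $d\sqrt T$ by a factor $\sqrt{d/K}$ and $d^2/\beta$ by a factor $d$; and (iii) a matching lower bound.

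## 2 Preliminaries

Prompts $x\in\mathcal X$ are drawn from an unknown distribution $\rho$. Responses lie in a finite set $\mathcal Y$, whose size is arbitrary. The reference policy $\pi_{\rm ref}$ has full support. We write $\mathbb E_\pi f=\mathbb E_{x\sim\rho,\,y\sim\pi(\cdot|x)}f(x,y)$, and $\mathrm{KL}(\pi\|\pi')$ is averaged over $x\sim\rho$. The letters $C,c$ denote positive absolute constants that may change between lines.

**Reward Modeling.** We use the model of Bai et al. (2025), with $B\ge1$.

**Assumption 1 (Linear Reward).** The reward is $r^\star(x,y)=\langle\theta^\star,\phi(x,y)\rangle$, where $\phi$ is known, $\|\phi(x,y)\|_2\le1$, $\|\theta^\star\|_2\le B$ and $\langle\mathbf 1,\theta^\star\rangle=0$.

Let $\sigma(s)=1/(1+e^{-s})$ and $\kappa=1/\sigma'(2B)=2+e^{2B}+e^{-2B}$. This is at most the factor $1/\gamma^2$ in the bound of Bai et al.

**Online Preference Data.** In round $t$ the learner chooses a policy $\pi_t$. A prompt $x_t\sim\rho$ arrives, and two responses $y_t,y_t'$ are drawn independently from $\pi_t(\cdot|x_t)$. With $z_t=\phi(x_t,y_t)-\phi(x_t,y_t')$, the learner observes one Bradley–Terry label $o_t\sim\mathrm{Ber}(\sigma(\langle\theta^\star,z_t\rangle))$.

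**RL Fine-tuning.** The objective is $J^\star_\beta(\pi)=\mathbb E_\pi r^\star-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$. Its maximizer is $\pi^\star\propto\pi_{\rm ref}\,e^{r^\star/\beta}$, and

$$\mathrm{SubOpt}(\pi):=J^\star_\beta(\pi^\star)-J^\star_\beta(\pi)=\beta\,\mathrm{KL}(\pi\|\pi^\star).\tag{1}$$

The regret is $\mathrm{Regret}(T)=\sum_{t\le T}\mathrm{SubOpt}(\pi_t)$.

## 3 Gaussianized Count-based Preference Optimization

### 3.1 Theoretical Guarantees

We begin with the estimation error for a fixed design.

**Theorem 1 (Gaussian estimation).** Fix $z_1,\dots,z_N\in\mathbb R^d$ with $V=\sum_iz_iz_i^\top\succ0$ and $|\langle\theta^\star,z_i\rangle|\le2B$. Let the labels $o_i\sim\mathrm{Ber}(\sigma(\langle\theta^\star,z_i\rangle))$ be independent. Let $\delta\in(0,1)$, and suppose that an integer $m$ satisfies

$$m\ge1000\,\kappa\log(5BN/\delta),\qquad \max_i\|z_i\|^2_{V^{-1}}\le m^{-2}.$$

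Then the output $\hat\theta$ of Algorithm 2 can be coupled with $\xi\sim\mathcal N(0,\frac m4V^{-1})$ so that, with probability at least $1-\delta$,

$$\|\hat\theta-\theta^\star-\xi\|_V\le\delta .$$

Appendix A.1 gives the proof. In particular, for each fixed vector $a$, with probability at least $1-2\delta$,

$$|\langle\hat\theta-\theta^\star,a\rangle|\le\Big(1+\sqrt{\tfrac m2\log(2/\delta)}\Big)\|a\|_{V^{-1}}.$$

The leverages $\|z_i\|^2_{V^{-1}}$ sum to $d$, so a balanced design needs only $N=dm^2$ samples. The analogous bound of Jun et al. (2021) requires leverages of order $1/d$.

We now state the main theorem. Put $L=\log(\kappa dT/\delta)$.

**Theorem 2 (Regret).** Under Assumption 1, for all $\beta>0$, $T\ge1$ and $\delta\in(0,1)$, Algorithm 1 satisfies, with probability at least $1-\delta$,

$$\mathrm{Regret}(T)\le C\min\Big\{\frac{\kappa dL^4}{\beta},\ d\sqrt{\kappa L^3T}\Big\}+CB\kappa^2dL^4 .$$

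On the same event $\mathrm{Regret}(T)\le CBT$, and the greedy policy $\hat\pi$ held at any round $t\le T$ satisfies

$$\mathrm{SubOpt}(\hat\pi)\le C\min\Big\{\frac{\kappa dL^3}{\beta t},\ d\sqrt{\frac{\kappa L^3}{t}}\Big\}+\frac{CB\kappa^2dL^3}{t}.$$

Appendix A.2 gives the proof. For fixed $B$ and $\beta\le1$, an $\epsilon$-optimal policy is thus found from $\tilde O(d/(\beta\epsilon))$ comparisons. The next consequence replaces one factor of $d$ in $\sqrt{d\cdot d\cdot T}$ by the distance that fine-tuning has to travel.

**Corollary 1.** Let $\beta\ge0$, and suppose that $\mathrm{KL}(\pi^\star\|\pi_{\rm ref})\le K$ for a known $K>0$. Run Algorithm 1 with $\beta'=\max\{\beta,L^2\sqrt{\kappa d/(KT)}\}$ in place of $\beta$. With probability at least $1-\delta$, the regret for the original objective satisfies

$$\mathrm{Regret}(T)\le CL^2\sqrt{\kappa dKT}+CB\kappa^2dL^4 .$$

Taking $\beta=0$ and $\pi_{\rm ref}$ uniform gives $\tilde O(\sqrt{\kappa dT\log|\mathcal Y|}+\kappa^2d)$ for contextual dueling bandits with i.i.d. contexts. No eigenvalue condition on the features is needed.

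**Theorem 3 (Lower bound).** Let $d\ge9$, $0<\beta\le1/(4\log d)$, $K\ge\log d$ and $T\ge1$. For every learner there is an instance satisfying Assumption 1 with $B=1$ and $\mathrm{KL}(\pi^\star\|\pi_{\rm ref})\le K$ on which

$$\mathbb E\,\mathrm{Regret}(T)\ge\frac c{\log d}\,\min\Big\{T,\ \sqrt{dKT},\ d\sqrt T,\ \frac d\beta\Big\}.$$

Appendix A.3 gives the proof. When $T\ge d$, this minimum is at least $d$ and absorbs the additive term in the upper bounds. When $T<d$, it equals $T$. For fixed $B$, it is therefore the minimax regret up to logarithms at every horizon.

### 3.2 G-COPO Algorithm

Theorem 1 needs small leverages, so we count only the comparisons that have them. Set

$$m=\lceil C_1\kappa L\rceil,\qquad\delta_0=\frac{\delta}{5T},\qquad\lambda=\Big(\frac{\delta_0}{Bdm}\Big)^2 .$$

The absolute constant $C_1$ is large enough that $m\ge1000\kappa\log(5B(T+dm^2)/\delta_0)$.

For a set $S$ of rounds, let $V_S=\lambda I+\sum_{i\in S}z_iz_i^\top$. Call $S$ *admissible* if $\|z_i\|^2_{V_S^{-1}}\le m^{-2}$ for every $i\in S$. Unions of admissible sets are admissible. Hence every set of rounds has a largest admissible subset, its *core*. The core is found by repeatedly deleting an index that violates the inequality.

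Epoch $k$ consists of the $n_k=2^{k-1}$ rounds $2^{k-1}\le t<2^k$. Let $S_t$ be the core of the rounds before $t$ in the current epoch, and define

$$b_t(z)=\min\big\{m^{-2},\ \|z\|^2_{V_{S_t}^{-1}}\big\}.\tag{2}$$

This is a truncated reciprocal count: if the core contains $N$ copies of $z$, then $b_t(z)\le1/N$. With a large absolute constant $C_0$, set

$$\mathcal E(n)=C_0\Big[\min\Big\{\frac{dmL^2}{\beta n},\ dL\sqrt{\frac mn}\Big\}+\frac{Bdm^2L}{n}\Big],\qquad\epsilon_k=\min\{24B,\mathcal E(n_k)\},\qquad\alpha_k=\frac{n_k\epsilon_k}{dL}.$$

**Algorithm 1 (G-COPO).** Start with $\hat r_1=0$. For $k=1,2,\dots$, stopping after round $T$:

1. Let $\hat\pi_k\propto\pi_{\rm ref}\exp(\hat r_k/\beta)$ be the greedy policy.
2. In each round $t$ of the epoch, deploy $\pi_t=\frac12(\hat\pi_k+\pi_t^+)$, where
$$\pi^+_t\propto\pi_{\rm ref}\exp\Big(\frac{\hat r_k+\alpha_k\bar b_t}{\beta}\Big),\qquad \bar b_t(x,y)=\mathbb E_{y'\sim\hat\pi_k(\cdot|x)}\,b_t\big(\phi(x,y)-\phi(x,y')\big).$$
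3. Take the labeled comparisons in the core of the whole epoch. For each basis vector $e_i$, append $m^2$ dummy comparisons with feature $\sqrt\lambda\,e_i/m$ and independent fair labels. Apply Algorithm 2 to obtain $\hat\theta$.
4. Set $\hat r_{k+1}(x,y)=\mathbb E_{y'\sim\hat\pi_k(\cdot|x)}\,\mathrm{clip}_{[-2B,2B]}\langle\hat\theta,\phi(x,y)-\phi(x,y')\rangle$.

**What does each part do?** The policy $\pi_t^+$ favors responses with small counts. Mixing it with $\hat\pi_k$ ensures that those responses are compared with greedy ones, even if $\pi_t^+$ is nearly deterministic. The counts change every round, but the labels of an epoch are read only at its end. This allows us to apply a fixed-design theorem.

### 3.3 Gaussian Estimation via Coin Flips

Let $Z$ be a matrix with rows $z_i$, and let $o$ be the vector of their labels. A preconditioned gradient step on the logistic loss maps $\vartheta$ to $\vartheta+\Sigma Z^\top(o-\sigma(Z\vartheta))$. Since $\sigma$ is nonlinear, noise in $\vartheta$ creates bias. The following randomized step creates none.

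**Lemma 1 (Exact invariance).** Let $\Sigma\succ0$ and $Q:=I-Z\Sigma Z^\top\succ0$. Let $\vartheta\sim\mathcal N(\theta^\star,\Sigma)$, $\zeta\sim\mathcal N(0,Q)$ and the labels $o_i\sim\mathrm{Ber}(\sigma(\langle\theta^\star,z_i\rangle))$ be independent. Put

$$\eta=Z\vartheta+o-\tfrac12\mathbf 1+\zeta,$$

and flip conditionally independent coins $\tilde o_i\sim\mathrm{Ber}(\sigma(\eta_i))$. Then

$$\vartheta+\Sigma Z^\top(o-\tilde o)\sim\mathcal N(\theta^\star,\Sigma).$$

The step does not use $\theta^\star$. It remains to make the iterates converge to the invariant law from an arbitrary start. A projection keeps the logits bounded, and a little Gaussian noise smooths the discrete jumps.

**Algorithm 2 (Coin-flip estimator).** Put $A=V/m$. Assign each sample independently and uniformly to one of $m$ blocks, with feature matrices $Z_j$ and label vectors $o^{(j)}$. Return $0$ unless $\frac12A\preceq Z_j^\top Z_j\preceq2A$ for all $j$. Set $\theta_1=0$ and $\tau_j=(m+j-1)/(8m)$. For $j=1,\dots,m$:

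1. Let $\vartheta$ be the projection of $\theta_j$, in the norm $\|\cdot\|_A$, onto $\mathcal C_j=\{\theta:\|Z_j\theta\|_\infty\le2B+1\}$.
2. Generate $\zeta,\eta,\tilde o$ as in Lemma 1, with $Z=Z_j$, $o=o^{(j)}$ and $\Sigma=\tau_jA^{-1}$.
3. Draw $\theta_{j+1}\sim\mathcal N\big(\vartheta+\tau_jA^{-1}Z_j^\top(o^{(j)}-\tilde o),\ A^{-1}/(8m)\big)$.

Return $\hat\theta=\theta_{m+1}$.

Step 2 is well defined because $\tau_j\le1/4$ gives $Q\succeq I/2$. Both algorithms need only linear algebra, projections onto polyhedra, and sums over pairs of responses.

## 4 Related Works

**Online RLHF.** Xiong et al. (2024) and Bai et al. (2025) give $\sqrt T$-type bounds through optimism. Zhao et al. (2025) use the curvature of the KL penalty to obtain polylogarithmic regret with numerical rewards. Wu et al. (2025, 2026) treat preferences. These fast rates multiply an eluder dimension by a metric entropy, and each is of order $d$ for linear rewards. Wang et al. (2026) remove the first factor at a cost exponential in $1/\beta$, and Lee et al. (2026) obtain fast rates under feature coverage. Ji et al. (2026) determine the near-optimal regret for KL-regularized multi-armed bandits with numerical rewards. Our proofs do not use these results.

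**Logistic estimation and bandits.** The rate $\sqrt{dT\log|\mathcal Y|}$ is classical for numerical linear feedback (Bubeck et al., 2012). Leading terms of order $\sqrt{dT}$ are also known for finite-armed logistic and dueling bandits (Li et al., 2017; Jun et al., 2021; Saha, 2021), and Bae and Lee (2026) obtain one without context diversity. We know of no earlier bound for these models that is polylogarithmic in the number of arms and has all lower-order terms nearly linear in $d$. In statistics, bias corrections below $d^2$ samples have been studied for Gaussian designs (Sur and Candès, 2019) and through the jackknife at about $d^{3/2}$ samples (Lin et al., 2024).

**Count-based exploration and borrowed ideas.** Choosing a design without reading its labels goes back to Auer (2002); see also Zanette et al. (2021). Pruning to a core of small leverage appears in Ruan et al. (2021). The induction comparing true and estimated gaps follows Agarwal et al. (2014). O'Donoghue (2021) combines a reciprocal-count bonus with a softmax policy. The lower bound adapts the multi-task bandit construction in Lattimore and Szepesvári (2020, Chapter 24).

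Lemma 1 draws on two sampling ideas: exchanging real with simulated data (Murray et al., 2006), and decoupling binary variables through an auxiliary Gaussian (Martens and Sutskever, 2010). To our knowledge, their use to construct an estimator with Gaussian error is new. Our coins simulate labels, whereas those in COPO estimate counts.

## 5 Conclusion

Bradley–Terry feedback does not force a quadratic dependence on the dimension in online RLHF. An estimator with Gaussian error and a truncated count bonus attain the minimax regret up to logarithms, including for $T\ll d^2$. We do not claim that the powers of $L$ or the factor $\kappa^2$ in the additive term are optimal. For fixed $B$ and $\beta\le 1$, the gain over the earlier $d^2L^2/\beta$ bound requires $d\gg L^2$. Implementing the sums over responses for autoregressive models remains open.

## A Theoretical Proof

### A.1 Proof of Theorem 1

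We first prove the invariance lemma and a transport lemma, and then combine them.

**Proof of Lemma 1.** Let $w=\vartheta+\Sigma Z^\top o$. For fixed $o$, the map $(\vartheta,\zeta)\mapsto(w,\eta)$ has unit Jacobian, and its inverse is

$$\vartheta=w-\Sigma Z^\top o,\qquad\zeta=\eta-Zw+\tfrac12\mathbf 1-Qo .$$

In the joint log-density of $(o,w,\eta)$, the terms that depend on $o$ are therefore

$$o^\top Z\theta^\star+\Big[o^\top Z(w-\theta^\star)-\tfrac12o^\top Z\Sigma Z^\top o\Big]+\Big[o^\top\big(\eta-Zw+\tfrac12\mathbf 1\big)-\tfrac12o^\top Qo\Big].$$

Since $Z\Sigma Z^\top+Q=I$ and $o_i^2=o_i$, this sum equals $o^\top\eta$. Given $(w,\eta)$, the labels are thus independent with laws $\mathrm{Ber}(\sigma(\eta_i))$, which is also the conditional law of $\tilde o$. Hence $w-\Sigma Z^\top\tilde o$ has the same law as $w-\Sigma Z^\top o=\vartheta$. ∎

Let $W_2$ denote the quadratic Wasserstein distance. Its square is jointly convex, because a mixture of couplings is a coupling of the mixtures. We use two published results.

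* **Continuity equation** (Ambrosio et al., 2008, Theorem 8.3.1). Suppose a weakly continuous curve of probability densities $q_t$ with finite second moments solves $\partial_tq_t+\mathrm{div}(q_tv_t)=0$. Then $W_2(q_0,q_1)\le\int_0^1\|v_t\|_{L^2(q_t)}\,dt$.
* **Matrix Chernoff** (Tropp, 2012, Theorem 1.1). Suppose independent positive semidefinite $d\times d$ matrices have norms at most $1/m$ and expectations summing to $I$. Then their sum lies between $I/2$ and $2I$ with probability at least $1-2de^{-m/8}$.

The next lemma shows that one Gaussian perturbation, about as large as a single jump, smooths all the jumps at once.

**Lemma 2.** Let $s>0$, and let $U$ have rows $u_i$ with $\|u_i\|^2\le s/2$. Let $\mu_{a,p}$ be the law of $a-\sum_i\chi_iu_i+\mathcal N(0,sI)$, where the $\chi_i\sim\mathrm{Ber}(p_i)$ and the Gaussian are independent. Then

$$W_2^2(\mu_{a,p},\mu_{a',p'})\le\|a-a'\|^2-2\langle U(a-a'),p-p'\rangle+2\|U\|_{\rm op}^2\|p-p'\|^2 .$$

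**Proof.** Interpolate linearly, with $\dot a=a'-a$ and $\dot p=p'-p$. Let $q$ be the density at time $t\in[0,1]$. Let $q_i^h$ be the density obtained when $\chi_i$ is replaced by the number $h\in[0,1]$, and put $\bar q_i=\int_0^1q_i^h\,dh$.

We have $q_i^h(y)=q_i^0(y+hu_i)$, so $q_i^1-q_i^0=\mathrm{div}(u_i\bar q_i)$. Therefore

$$\partial_tq=-\mathrm{div}(\dot aq)+\sum_i\dot p_i(q_i^1-q_i^0)=-\mathrm{div}(qv),\qquad v=\dot a-\sum_i\dot p_iR_iu_i,\quad R_i=\bar q_i/q .$$

Clearly $\mathbb E_qR_i=1$. Both $\bar q_i$ and $q$ are mixtures, over $(\chi,h)$, of Gaussians with covariance $sI$. Corresponding components have means differing by $(h-\chi_i)u_i$. The functional $(f,g)\mapsto\int f^2/g$ is jointly convex, and equals $e^{\|\Delta\|^2/s}$ for two such Gaussians whose means differ by $\Delta$. Thus $\mathbb E_qR_i^2\le e^{1/2}<2$.

Using $\|\sum_i\dot p_iR_iu_i\|^2\le\|U\|_{\rm op}^2\sum_i\dot p_i^2R_i^2$, we obtain for every $t$

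$$\mathbb E_q\|v\|^2\le\|\dot a\|^2-2\langle U\dot a,\dot p\rangle+2\|U\|^2_{\rm op}\|\dot p\|^2 .$$

The continuity-equation bound finishes the proof. ∎

**Proof of Theorem 1.** Replace $z$ by $A^{-1/2}z$ and $\theta$ by $A^{1/2}\theta$. Then $A=I$, $V=mI$ and $\|z_i\|^2\le1/m$. Taking traces gives $N\ge dm^2$.

By the matrix Chernoff bound, the test in Algorithm 2 fails with probability at most $2dme^{-m/8}\le2\delta/5$. Condition on a partition that passes it. The labels remain independent, and $\theta_j$ is independent of $o^{(j)}$.

Let $\Pi_j$ be the projection in step 1, and let $\mathcal K_j$ be the Markov kernel of steps 2–3, averaged over $o^{(j)}$. Put $\gamma_j=\mathcal N(\theta^\star,\tau_jI)$. Since $\tau_{j+1}=\tau_j+1/(8m)$, Lemma 1 gives

$$\mathcal K_j\gamma_j=\gamma_{j+1}.\tag{3}$$

*Contraction.* Run steps 2–3 from two points $\vartheta,\vartheta'$ with the same $o^{(j)}$ and $\zeta$. Write $\Delta=\vartheta-\vartheta'$ and $\tau=\tau_j\in[\frac18,\frac14]$. By the mean value theorem, the coin probabilities satisfy $p_i-p_i'=D_i\langle z_i,\Delta\rangle$, where $D_i\in(0,\frac14]$ is a value of $\sigma'$ between the two logits.

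Apply Lemma 2 with $U=\tau Z_j$ and $s=1/(8m)$. Its hypothesis holds because $\|u_i\|^2\le1/(16m)$, and we have $\|U\|^2_{\rm op}\le2\tau^2$. Given $o^{(j)}$ and $\zeta$, the squared distance between the two output laws is at most

$$\|\Delta\|^2-(2\tau-\tau^2)\sum_iD_i\langle z_i,\Delta\rangle^2\le\|\Delta\|^2-\frac18\sum_iD_i\langle z_i,\Delta\rangle^2 .\tag{4}$$

By convexity, $\mathcal K_j$ never increases $W_2$.

Now suppose $\vartheta,\vartheta'\in\mathcal C_j$. Both logits then have absolute value at most $2B+\frac32+|\zeta_i|$. Since $|(\log\sigma')'|\le1$, we get $D_i\ge\kappa^{-1}e^{-3/2-|\zeta_i|}$. As $\mathbb E|\zeta_i|\le1$, Jensen's inequality gives $\mathbb ED_i\ge1/(13\kappa)$.

Together with $Z_j^\top Z_j\succeq I/2$, this bounds the expectation of (4) by $(1-\frac1{208\kappa})\|\Delta\|^2$. Thus $\mathcal K_j$ contracts $W_2$ by the factor $e^{-1/(416\kappa)}$ on laws supported in $\mathcal C_j$.

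*Projection error.* Let $Y\sim\gamma_j$. Each $\langle Y-\theta^\star,z_i\rangle$ has variance at most $1/(4m)$, so $\mathbb P(Y\notin\mathcal C_j)\le2Ne^{-2m}$. Since $\theta^\star\in\mathcal C_j$ and $\mathbb E\|Y-\theta^\star\|^4\le3d^2/16$, Cauchy–Schwarz gives

$$W_2^2(\Pi_j\gamma_j,\gamma_j)\le\mathbb E\big[\|Y-\theta^\star\|^2\mathbf 1\{Y\notin\mathcal C_j\}\big]\le d\sqrt N\,e^{-m}\le N^2e^{-m}.$$

*Recursion.* Let $\mu_j$ be the law of $\theta_j$, and put $w_j=W_2(\mu_j,\gamma_j)$. Projections are nonexpansive, so (3) yields

$$w_{j+1}\le W_2(\mathcal K_j\Pi_j\mu_j,\mathcal K_j\Pi_j\gamma_j)+W_2(\mathcal K_j\Pi_j\gamma_j,\mathcal K_j\gamma_j)\le e^{-1/(416\kappa)}w_j+Ne^{-m/2}.$$

Also $w_1^2=\|\theta^\star\|_A^2+d/8\le4B^2N+d/8$. Hence

$$w_{m+1}\le3BNe^{-m/(416\kappa)}+mNe^{-m/2}\le5BNe^{-m/(416\kappa)}\le\frac{\delta^2}{5BN}.$$

In the original coordinates, $\gamma_{m+1}=\mathcal N(\theta^\star,\frac m4V^{-1})$ and $\|\cdot\|_V=\sqrt m\,\|\cdot\|_A$, with $\sqrt m\le N$. Under an optimal coupling, Markov's inequality gives $\mathbb P(\|\hat\theta-\theta^\star-\xi\|_V>\delta)\le\delta/5$.

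On partitions that fail the test, draw $\xi$ independently. Then $\xi$ has the required law, and the total failure probability is less than $\delta$. ∎

### A.2 Proof of Theorem 2 and Corollary 1

We first show that counting only the core preserves the usual elliptical potential bound. Within an epoch, number the rounds $1,\dots,n$.

**Lemma 3.** The functions $b_t$ in (2) are nonincreasing in $t$, and

$$\sum_{t\le n}b_t(z_t)\le3d\log(1+4n/\lambda).$$

**Proof.** The cores increase with $t$, which proves the first claim. Put $\Phi(S)=\log\det V_S$. We claim that

$$S_t\subseteq S\subseteq[t-1]\quad\Longrightarrow\quad m^{-2}|S\setminus S_t|\le\Phi(S)-\Phi(S_t).\tag{5}$$

Indeed, if $S\neq S_t$, then $S$ is not admissible, so some $i\in S$ has $\|z_i\|^2_{V_S^{-1}}>m^{-2}$. This index is not in $S_t$, because $V_S\succeq V_{S_t}$. Deleting it multiplies the determinant by $1-\|z_i\|^2_{V_S^{-1}}\le e^{-1/m^2}$. Repeating the deletion proves (5).

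If $E_t=S_{t+1}\setminus S_t$ is nonempty, it contains $t$ by maximality of $S_t$. Apply (5) to $S_{t+1}\setminus\{t\}$, and use $b_t(z_t)\le2\log(1+\|z_t\|^2_{V_{S_t}^{-1}})$. This gives

$$\sum_{i\in E_t}b_i(z_i)\le m^{-2}(|E_t|-1)+b_t(z_t)\le3\big(\Phi(S_{t+1})-\Phi(S_t)\big).$$

By (5), the indices outside $S_{n+1}$ contribute at most $\Phi([n])-\Phi(S_{n+1})$. The total is at most $3(\Phi([n])-\Phi(\emptyset))\le3d\log(1+4n/\lambda)$. ∎

**Proof of Theorem 2.** Constants $C$ in Steps 1–4 do not depend on $C_0$. Write

$$G=\mathrm{SubOpt},\qquad f_k=\hat r_k-r^\star,\qquad\hat J_k(\pi)=J^\star_\beta(\pi)+\mathbb E_\pi f_k,\qquad\hat G_k(\pi)=\hat J_k(\hat\pi_k)-\hat J_k(\pi).$$

The function $\hat G_k$ is nonnegative and convex. We prove by induction that

$$|\mathbb E_\pi f_k-\mathbb E_{\pi^\star}f_k|\le\tfrac14\big(G(\pi)+\epsilon_k\big)\quad\text{for all }\pi.\tag{$H_k$}$$

Each epoch will contribute failure probability at most $5\delta_0$, for a total of at most $\delta$. Since $|f_k|\le3B$, the statement $(H_k)$ holds whenever $\epsilon_k=24B$, and in particular for $k=1$.

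Assume $(H_k)$, and abbreviate $n=n_k$, $\epsilon=\epsilon_k$, $\alpha=\alpha_k$. The hypothesis gives $0\le\hat G_k(\pi^\star)\le\epsilon/4$, and hence

$$\tfrac34G(\pi)-\tfrac14\epsilon\le\hat G_k(\pi)\le\tfrac54G(\pi)+\tfrac12\epsilon .\tag{6}$$

*Step 1: regret and coverage in the epoch.* Let $\mathbb E_t$ denote expectation given the history before round $t$. Because $\pi_t\otimes\pi_t\ge\frac14\pi_t^+\otimes\hat\pi_k$, we have $\mathbb E_tb_t(z_t)\ge\frac14\mathbb E_{\pi_t^+}\bar b_t$.

For adapted $X_t\in[0,1]$, we have $\mathbb E_te^{-X_t}\le e^{-\mathbb E_tX_t/2}$. Markov's inequality then gives $\sum_t\mathbb E_tX_t\le2\sum_tX_t+2\log(1/\delta_0)$ with probability at least $1-\delta_0$. On this event for $X_t=b_t(z_t)$, Lemma 3 gives

$$\sum_t\mathbb E_{\pi_t^+}\bar b_t\le CdL .\tag{7}$$

The policy $\pi_t^+$ maximizes $\hat J_k(\pi)+\alpha\mathbb E_\pi\bar b_t$. So for every $\pi$,

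$$\hat G_k(\pi_t^+)+\alpha\mathbb E_\pi\bar b_t\le\hat G_k(\pi)+\alpha\mathbb E_{\pi_t^+}\bar b_t .\tag{8}$$

Taking $\pi=\hat\pi_k$ and summing gives $\sum_t\hat G_k(\pi_t^+)\le Cn\epsilon$. Convexity and (6) now yield

$$\sum_{t\in\text{epoch }k}G(\pi_t)\le Cn_k\epsilon_k,\qquad G(\hat\pi_k)\le\epsilon_k/3 .\tag{9}$$

This also holds for an incomplete final epoch.

For a complete epoch, let $V$, $b$ and $\bar b$ be the matrix and bonuses of its final core. Average (8) over $t$, and use $\bar b\le\bar b_t$, (6) and (7). For every $\pi$ we obtain

$$\mathcal B(\pi):=\mathbb E_\pi\bar b+\mathbb E_{\pi^\star}\bar b\le\frac{CdL}{n}\cdot\frac{G(\pi)+\epsilon}{\epsilon}.\tag{10}$$

*Step 2: the estimation error.* Condition on the earlier epochs and on all prompts and responses of this epoch. Its labels did not influence its policies, so they are independent and follow the Bradley–Terry model.

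The core and the dummy comparisons together have Gram matrix $V$, and all their leverages are at most $m^{-2}$. Each of the $dm^2$ dummy labels is within total variation $B\sqrt\lambda/m$ of a true Bradley–Terry label. We may therefore couple them to true labels with failure probability at most $Bdm\sqrt\lambda=\delta_0$. Apply Theorem 1 with confidence parameter $\delta_0$, and define

$$g(z)=\frac{\langle\hat\theta-\theta^\star,z\rangle}{\sqrt m\,\|z\|_{V^{-1}}},\qquad g_0(z)=\frac{\langle\xi,z\rangle}{\sqrt m\,\|z\|_{V^{-1}}},$$

with both equal to zero at $z=0$. Outside an event of probability $2\delta_0$, we have $g^2/2\le g_0^2+1$ everywhere.

Let $P$ be the law of $(x,y,y')$ with $x\sim\rho$ and, independently given $x$, $y\sim\pi^\star(\cdot|x)$ and $y'\sim\hat\pi_k(\cdot|x)$. This law is fixed by our conditioning. Functions of $z$ are evaluated at $z=\phi(x,y)-\phi(x,y')$.

For $z\ne0$ we have $g_0(z)\sim\mathcal N(0,\frac14)$, so $\mathbb Ee^{g_0(z)^2}=\sqrt2$. Also $g_0^2\le\|\xi\|_V^2/m$ and $\mathbb Ee^{\|\xi\|^2_V/m}=2^{d/2}$. Two applications of Markov's inequality show that, outside a further event of probability $2\delta_0$,

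$$\mathbb E_Pe^{g^2/2}\le4/\delta_0,\qquad\sup_zg(z)^2\le CdL .\tag{11}$$

The rest of the induction is deterministic.

*Step 3: change of policy.* Fix $\pi$, and write $G=G(\pi)$ and $\mathcal B=\mathcal B(\pi)$. Put

$$w=\frac{\pi(y|x)}{\pi^\star(y|x)},\qquad q=\frac{(w-1)^2}{w+1},\qquad F(z)=\mathrm{clip}_{[-2B,2B]}\langle\hat\theta,z\rangle-\langle\theta^\star,z\rangle .$$

If $\|z\|^2_{V^{-1}}\le m^{-2}$, then $|F|\le\sqrt{mb}\,|g|$. Otherwise $|F|\le4B=4Bm^2b$.

The function $f_{k+1}$ differs from $\mathbb E_{y'\sim\hat\pi_k}F$ by a function of $x$ alone, and $\mathbb E_P[(w+1)b]=\mathcal B$. Cauchy–Schwarz therefore gives

$$|\mathbb E_\pi f_{k+1}-\mathbb E_{\pi^\star}f_{k+1}|=|\mathbb E_P[(w-1)F]|\le\sqrt{m\mathcal B\Gamma}+4Bm^2\mathcal B,\qquad\Gamma:=\mathbb E_P[qg^2].\tag{12}$$

Since $\mathbb E_Pq\le2$, (11) gives $\Gamma\le CdL$.

For a second bound, let $\psi(w)=w\log w-w+1$. By (1), $\mathbb E_P\psi(w)=G/\beta$. We use two elementary inequalities:

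$$q\le2(\sqrt w-1)^2\le2\psi(w),\qquad q\log q-q\le\psi(w).$$

The second is immediate when $q\le1$. When $q>1$, we have $q\le w$, and it follows because $\psi$ increases on $[1,\infty)$.

Apply Young's inequality $qu\le q\log q-q+e^u$ with $u=g^2/2-H$ and $H=\log(8T/\delta_0)$. It gives

$$qg^2/2\le(2H+1)\psi(w)+e^{g^2/2-H}.$$

Taking expectations and using (11), we conclude that

$$\Gamma\le\min\{CLG/\beta+1/T,\ CdL\}.\tag{13}$$

*Step 4: closing the induction.* Substitute (10) and (13) into (12), using $\sqrt{m\mathcal B/T}\le m\mathcal B+1/n$. The right side of (12) is at most

$$C(G+\epsilon)\left[\min\left\{\sqrt{\frac{dmL^2}{\beta n\epsilon}},\ \frac{dL\sqrt{m/n}}{\epsilon}\right\}+\frac{Bdm^2L}{n\epsilon}\right].\tag{14}$$

We may assume $\epsilon_{k+1}<24B$, since otherwise $(H_{k+1})$ is automatic. Then

$$\epsilon\ge\epsilon_{k+1}=\mathcal E(2n)\ge\mathcal E(n)/2\ge\epsilon/2 .$$

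The bracket in (14) is thus at most $\sqrt{2/C_0}+2/C_0$. For large enough $C_0$, (14) is at most $\frac18(G+\epsilon)\le\frac14(G+\epsilon_{k+1})$. This proves $(H_{k+1})$.

*Summation.* There are at most $CL$ epochs, and their lengths $n_k\le T$ grow geometrically. Summing (9) gives both $\mathrm{Regret}(T)\le CBT$ and

$$\mathrm{Regret}(T)\le C\min\big\{dmL^3/\beta,\ dL\sqrt{mT}\big\}+CBdm^2L^2 .$$

Substituting $m\le C\kappa L$ gives the stated bound. The bound on the greedy policy follows from (9), since $n_k>t/2$ throughout epoch $k$. ∎

By (8), we always have $G(\pi_t)\le6B+\alpha_k\le30BT$. Taking $\delta=1/(2T^2)$ therefore gives the same bounds in expectation.

**Proof of Corollary 1.** Since $\beta'\ge\beta$, every policy $\pi$ satisfies

$$J^\star_\beta(\pi^\star)-J^\star_\beta(\pi)\le\max_{\pi'}J^\star_{\beta'}(\pi')-J^\star_{\beta'}(\pi)+(\beta'-\beta)K .$$

Sum over $\pi=\pi_t$ and apply Theorem 2 with $\beta'$. Both $\kappa dL^4/\beta'$ and $(\beta'-\beta)KT$ are at most $L^2\sqrt{\kappa dKT}$. ∎

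### A.3 Proof of Theorem 3

*Construction.* Let $\ell=\log d$. Choose integers $D\ge1$, $M\ge8$ and a number $\Delta$ with

$$DM\le d-1,\qquad D\ell\le K,\qquad4\beta\ell\le\Delta\le1/D .\tag{15}$$

There is one prompt, $\mathcal Y=[M]^D$, and $\pi_{\rm ref}$ is uniform. Take orthonormal vectors $e_{l,i}\perp\mathbf 1$ for $l\in[D]$ and $i\in[M]$. For $j\in[M]^D$, define

$$\phi(y)=D^{-1/2}\sum_le_{l,y_l},\qquad\theta^{(j)}=\Delta\sqrt D\sum_le_{l,j_l}.$$

Then $\|\theta^{(j)}\|_2=D\Delta\le1$ and $r^\star(y)=\Delta\,|\{l:y_l=j_l\}|$. Every policy has KL divergence at most $D\ell\le K$ from $\pi_{\rm ref}$. Comparing with the point mass at $j$ gives

$$\mathrm{SubOpt}(\pi)\ge\Delta\sum_{l=1}^D\Big(\frac34-\pi(y_l=j_l)\Big).\tag{16}$$

*Information bound.* Let $n=\min\{T,\lfloor M/\Delta^2\rfloor\}$. Fix $l$ and all coordinates of $j$ except $j_l$. Let $\mathbb P_j$ be the law of the first $n$ rounds, and let $\mathbb P_0$ be the law when block $l$ of the parameter is set to zero. The latter does not depend on $j_l$.

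The logits under these two laws differ by at most $\Delta$, and only when one of the two responses has $l$-th symbol $j_l$. Such a round contributes at most $\Delta^2/8$ to the KL divergence. By the chain rule, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$ over $j_l$ is at most $\frac{\Delta^2}8\cdot\frac{2n}M\le\frac14$. Pinsker's and Jensen's inequalities give

$$\frac1M\sum_{j_l}\mathbb E_j\Big[\frac1n\sum_{t\le n}\pi_t(y_l=j_l)\Big]\le\frac1M+\sqrt{\frac18}<\frac12 .$$

Average (16) over $j$. Since suboptimality is nonnegative, some instance has $\mathbb E\,\mathrm{Regret}(T)\ge D\Delta n/4$.

*Choice of parameters.* If $T\le d$, take $D=1$, $M=d-1$ and $\Delta=1$. The regret is then at least $T/8$.

If $T>d$, take

$$D=\Big\lfloor\min\Big\{\frac K\ell,\ \frac{d-1}8,\ \frac Td,\ \frac1{4\beta\ell}\Big\}\Big\rfloor,\qquad M=\Big\lfloor\frac{d-1}D\Big\rfloor,\qquad\Delta=\max\Big\{\sqrt{\frac MT},\ 4\beta\ell\Big\}.$$

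These satisfy (15), because $D\sqrt{M/T}\le\sqrt{Dd/T}\le1$. Moreover $DM\ge d/2$ and $8\le M/\Delta^2\le T$. The regret is therefore at least

$$\frac{DM}{8\Delta}\ge c\min\Big\{\sqrt{dDT},\ \frac d{\beta\ell}\Big\}\ge c\min\Big\{\sqrt{\frac{dKT}\ell},\ d\sqrt T,\ T,\ \sqrt{\frac{dT}{\beta\ell}},\ \frac d{\beta\ell}\Big\}.$$

The fourth term is the geometric mean of the third and fifth, so it can be dropped. The theorem follows. ∎
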